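# Random Quantum Seeds with Diagonal Entangling Layers: A Tight Superpolynomial Query Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirviniemi, Basheer and Cope proposed seeding a classical generative model with local expectation values of a circuit made of independent Gaussian rotations and diagonal entangling layers. They proved that every such circuit of logarithmic depth avoids mode collapse, and left its classical hardness open. We prove hardness when the diagonal layers are black boxes. With two layers and one single-qubit observable, precision $\varepsilon$ requires $n^{\Omega(\log(1/\varepsilon))}$ classical queries, against $O(\varepsilon^{-2})$ quantum shots. The bound is unconditional and tight up to the constant in the exponent. It also holds for classical models trained on data from the device, and for classical generators. The hard layers are oracles, not small circuits.

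## 1. Introduction

### 1.1 Background and Motivation

Circuits with independent random angles face two hazards. If they scramble too well, their expectation values concentrate. If they provably do not, the reason often yields a classical simulation [2]. For locally scrambling circuits with shallow layers, Pauli propagation reaches precision $\varepsilon$ in time $n^{O(\log(1/\varepsilon))}$ [3], and similar bounds hold for small-angle patches [4]. A quantum computer needs $O(\varepsilon^{-2})$ shots. At inverse-polynomial precision this leaves a quasi-polynomial gap, which could be a real advantage or a weakness of the known algorithms.

Hirviniemi, Basheer and Cope [1] built a generative model on this gap. Random angles $\gamma$ enter an untrained circuit, and local expectation values, called features, are passed to a classical network. Extending [5], they showed that the features do not concentrate for *any* diagonal entangling layers. They gave evidence against two simulation methods, and left three questions open:

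1. Can a classical algorithm match the quantum cost of computing a feature?
2. Can a classical network learn the map from angles to features?
3. Can the distribution of the features be produced classically by other means?

There are reasons to expect three positive answers. The only gates that create superpositions have random signs, which the entangling layers do not know. Averaged over the angles, the state is a diagonal product state that does not depend on those layers at all.

We show that all three answers are negative for algorithms that use the diagonal layers as black boxes. For a suitable pair of layers, computing or learning one feature takes $n^{\Omega(\log(1/\varepsilon))}$ queries or examples (Theorem 2). The same holds for generating angle–feature pairs from training data, and for sampling the feature alone without data (Theorem 3). A matching algorithm exists for every pair of layers (Theorem 4). At $\varepsilon=1/n$, the comparison is $O(n^2)$ shots against $n^{\Theta(\log n)}$ queries.

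Several ingredients come from earlier work. The hidden subspace and its collision argument are Simon's [6]. Oracles obtained by rounding correlated Gaussians appear in Aaronson [7] and Raz and Tal [8]. Versions of Simon's algorithm tolerate noise [9, 10] or a random input revealed afterwards [11], but they use fixed Hadamard gates and decode the measured strings. Here both resources are missing, and the answer must appear in one expectation value. The new step is to read out the hidden subspace with a low-degree polynomial, and to prove that queries to this polynomial do not reveal the subspace. This contrasts with the spoofing result of [15], which uses a loss spread evenly over the moments of each low order. We know of no earlier superpolynomial lower bound for the circuit family of [1].

Section 2 defines the circuit and its classical competitors. Section 3 describes the feature, Section 4 states the lower and upper bounds, and Section 5 discusses their limits. The proofs are in the appendices.

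## 2. Model Structure

### 2.1 Model Outline

We use the general circuit of [1, Appendix B] on qubits $0,\dots,n-1$:
$$U(\gamma)=R_{L+2}R_{L+1}D_LR_L\cdots D_1R_1 .$$
Each $D_l$ is a diagonal unitary. For $l\le L+1$, $R_l=\bigotimes_j e^{-i\gamma_{l,j}X/2}$, and $R_{L+2}$ is the same with $Y$ in place of $X$. The angles are independent $\mathcal N(0,\tau^2)$ variables, with joint law $\Gamma$. The feature is
$$f(\gamma)=\langle 0^n|U(\gamma)^\dagger Z_0U(\gamma)|0^n\rangle .$$

Throughout, $\tau>0$ is an arbitrary constant, and implicit constants depend only on $\tau$. In Theorems 1–3, $L\ge2$ is arbitrary, $n$ is sufficiently large, and
$$2^{-n^{1/3}}\le\varepsilon\le 1/\ln n .$$

### 2.2 The Classical Model

**Definition 1.** A *query* returns one diagonal entry $\langle w|D_l|w\rangle$. A *$Q$-bounded model* is a randomised classical algorithm with unlimited computing time that makes at most $Q$ adaptive queries and receives $Q$ training examples. An example is an independent $\gamma^{(j)}\sim\Gamma$ together with the outcomes of $Q$ measurements of $Z_0$ on $U(\gamma^{(j)})|0^n\rangle$.

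This includes path-sampling simulators, neural networks of any size trained on the feature, and combinations of the two.

### 2.3 The Generative Circuit

Put $\lambda=\frac14(1-e^{-2\tau^2})^2$ and
$$k=\left\lfloor\frac{\ln(1/\varepsilon)}{2\ln(2/\lambda)}\right\rfloor,\qquad m=\left\lfloor\frac{n-1}{2k}\right\rfloor,\qquad N=m^k,$$
$$r=\left\lfloor\tfrac12\log_2N\right\rfloor,\qquad \eta=\frac1{2\sqrt{\ln N}},\qquad Q=\lfloor N^{1/40}\rfloor=n^{\Omega(\log(1/\varepsilon))}.$$

The *data qubits* form a set $\mathcal I$, not containing qubit $0$, divided into $k$ blocks of size $m$. The other qubits apart from qubit $0$ are *coins*. There are at least $km$ of them.

A *transversal* is a set $S\subset\mathcal I$ with one element in each block, so there are $N$ transversals. We identify subsets with bit strings. We write $x^S=\prod_{i\in S}x_i$, and $x\circ x'$ for the entrywise product. The function $\operatorname{clip}$ truncates a real number to $[-1,1]$.

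Draw the following independently:

- a uniformly random linear map $H:\mathbb F_2^{\mathcal I}\to\mathbb F_2^r$;
- a uniformly random function $\varphi:\mathbb F_2^r\to\{\pm1\}$;
- a uniformly random shift $t\in\{\pm1\}^{\mathcal I}$;
- a standard Gaussian $p_S$ for every transversal $S$.

Let $\mathcal S$ be the set of transversals with $HS=0$, and define
$$p(x)=\sqrt{2^r/N}\sum_{S\in\mathcal S}p_S\,x^S,\qquad x\in[-1,1]^{\mathcal I}.$$
For each vector $z$ of $Z$-eigenvalues of the data qubits and each coin string $u$, draw an independent sign $V(z,u)$ with mean $\operatorname{clip}(\eta p(z))$.

All entangling layers are the identity except the last two:

- $D_{\rm hide}=D_{L-1}$ acts on the data qubits by $|w\rangle\mapsto\varphi(Hw)\,t^w|w\rangle$.
- $D_{\rm read}=D_L$ applies the sign $V(z,u)$ when qubit $0$ is in state $|1\rangle$.

The intuition is as follows. The first layer scrambles the coherence on a set $S$ of qubits unless $HS=0$, in which case it multiplies that coherence by $t^S$. The second layer collects the surviving coherences on transversals. Random rotations cost a constant factor per qubit of $S$, so the signal has size about $2^{-O(k)}$. A classical algorithm would have to find a member of $\mathcal S$, and only about an $N^{-1/2}$ fraction of the transversals qualify.

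## 3. Avoiding Mode Collapse

For any fixed diagonal layers, [1, Appendix B] proves
$$\operatorname{Var}_{\gamma\sim\Gamma}f(\gamma)\ge\tfrac{L+2}{2}(1-e^{-\tau^2})^2e^{-(L+1)\tau^2}.$$
Every circuit in our ensemble therefore avoids mode collapse when $L=O(\log n)$. For $L=2$ the variance is at least a constant.

We need a finer description. Put $\alpha_i=\sum_{l<L}\gamma_{l,i}$ and $\beta_i=\gamma_{L,i}$. For $i\neq0$ define
$$c_i=\cos\alpha_i\cos\beta_i,\qquad s_i=-\sin\alpha_i\sin\beta_i,$$
and for the measured qubit define
$$c_0=\cos(\alpha_0+\beta_0)\cos\gamma_{L+1,0}\cos\gamma_{L+2,0},\qquad s_0=-\sin(\alpha_0+\beta_0)\sin\gamma_{L+1,0}\cos\gamma_{L+2,0}.$$
Write $c=(c_i)_{i\in\mathcal I}$ and $s=(s_i)_{i\in\mathcal I}$.

**Theorem 1.** *Let*
$$\tilde f(\gamma)=c_0+s_0\,\eta\,\big[p(c)+p(t\circ s)\big].$$
*Then $\mathbb E\,(f(\gamma)-\tilde f(\gamma))^2\le N^{-2/5}$, where the average is over the layers and $\gamma\sim\Gamma$.*

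The proof is in Appendix A. The term $p(c)$ is what remains if the data qubits are dephased, and it can be estimated by sampling. The term $p(t\circ s)$ comes from interference. Its contribution typically exceeds $\varepsilon$, so a quantum computer resolves it with $O(\varepsilon^{-2})$ shots.

## 4. Classical Simulation Methods

### 4.1 Simulation and Learned Surrogates

**Theorem 2.** *Given a new $\gamma\sim\Gamma$, any $Q$-bounded model outputs a number within $\varepsilon$ of $f(\gamma)$ with probability $O(\varepsilon^{1/20})$. The probability is over the layers, the data, $\gamma$ and the model's randomness.*

*For $L=2$ the same holds, with another constant $\lambda$, if the rotations are replaced by Haar-random single-qubit gates. It also holds if every layer is followed by single-qubit depolarising noise of any fixed rate below one. The constants may then depend on that rate.*

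The key idea is that, to a $Q$-bounded model, each interference term looks like a new Gaussian variable independent of everything it has seen. Queries to $D_{\rm hide}$ look random until two of them collide under $H$. Queries to $D_{\rm read}$ and training labels do not help to find a collision, because their covariances barely depend on $H$ and $t$. Appendix B gives the proof.

### 4.2 Reproducing the Distribution

A generator has more freedom than a simulator. It can choose its own angles, or skip them entirely.

**Theorem 3.**

*(a) Let a $Q$-bounded model output a pair $(\gamma^*,y)$. Given the layers and the data, couple this pair in any way with $\gamma\sim\Gamma$. Then*
$$\Pr\big[\|\gamma^*-\gamma\|_1\le\varepsilon/n\ \text{ and }\ |y-f(\gamma)|\le\varepsilon\big]=O(\varepsilon^{1/20}).$$
*In particular, the expected Wasserstein distance, in the $\ell_1$ metric, between the generated law and the law of $(\gamma,f(\gamma))$ is at least $\varepsilon/(2n)$.*

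*(b) For every classical sampler that makes at most $Q$ queries and has no training data, there are diagonal layers for which its output law has Wasserstein distance at least $\varepsilon^2$ from the law of $f(\gamma)$.*

Data must be excluded in (b), since a one-dimensional law can be learned by resampling.

### 4.3 A Matching Algorithm

**Theorem 4.** *For $L=2$, arbitrary diagonal layers and $0<\varepsilon\le1/2$, a classical algorithm estimates $f(\gamma)$ with mean squared error at most $\varepsilon^2$ using $n^{O(\log(1/\varepsilon))}$ queries and time. For $L=1$, $O(\varepsilon^{-2})$ queries suffice.*

The proof, in Appendix C, combines low-weight truncation in the spirit of [3] with the sampling method of Van den Nest [12]. Together with Theorem 2, it shows that two layers are the minimum for an advantage, and that their query complexity is $n^{\Theta(\log(1/\varepsilon))}$.

### 4.4 Quantum-Enhanced Simulation

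Our lower bounds allow training data for the feature, but not arbitrary quantum experiments. This restriction is necessary. Run the hard circuit once with $\alpha_i=\beta_i=\pi/2$ and the last two rotation layers switched off, and measure all data qubits. By equation (A6) below, the outcome $z$ satisfies $(-z)^S=t^S$ for every $S\in\mathcal S$. Hence $p(t\circ s)=p(-z\circ s)$, which can now be estimated by sampling $V$.

The ensemble thus separates, in the black-box setting, the classical and quantum-enhanced simulation of [2]. For Haar-random gates, a short hint removes the query advantage of *every* choice of diagonal layers.

**Theorem 5.** *Replace the rotations by independent Haar-random single-qubit gates. For every $L$, every $\varepsilon>0$ and all diagonal layers, there is a list of $\operatorname{poly}(n,L,1/\varepsilon)$ Pauli strings, independent of the gates, with the following property. Given the list, a classical algorithm with unlimited computing time estimates $f$ with mean squared error at most $\varepsilon^2$ using $\operatorname{poly}(n,L,1/\varepsilon)$ queries.*

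The proof, also in Appendix C, applies the learnability of quantum states [13] one layer at a time.

## 5. Conclusions and Further Directions

The seed architecture of [1] can avoid mode collapse and still have a superpolynomial query advantage. It needs neither correlated angles nor fixed basis changes. The quasi-polynomial cost met by Pauli propagation is the true black-box cost of the two-layer family, and training on the feature does not lower it.

The result has two limits. First, it counts calls to the layers, and the layers we construct are not polynomial-size circuits. It therefore says nothing about the Erdős–Rényi CZ layers of [1], or about algorithms that inspect a gate decomposition. The main obstacle to an explicit version is $D_{\rm read}$. It would have to be an efficiently computable function with substantial low-degree Fourier weight on sets that are hard to find.

Second, one full measurement at chosen angles gives a surrogate for our ensemble. Theorem 5 shows that, in query terms, a hint always exists for Haar-random gates. We do not know whether such hints can always be used in polynomial time, or whether they exist for Gaussian rotations at every depth.

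## Appendix A. The Formula for the Feature

### A.1 Preliminaries

**Single-qubit gates.** For $i\ne0$, let $a_i$ be the Bloch vector of qubit $i$ just before $D_{\rm hide}$. Let $b_i\cdot\sigma$ be the Heisenberg image of $Z_i$ under the operations between the two layers. For qubit $0$, let $a_0$ be its Bloch vector just before $D_{\rm read}$, and $b_0\cdot\sigma$ the image of $Z_0$ under the later operations. In all cases
$$c_i=a_i^zb_i^z,\qquad s_i=a_i^xb_i^x+a_i^yb_i^y .$$
For example, $a_i=(0,-\sin\alpha_i,\cos\alpha_i)$ and $b_i=(0,\sin\beta_i,\cos\beta_i)$ for $i\neq0$.

The proofs of Theorems 1 and 2 use only that these vectors lie in the unit ball, are independent across qubits, and satisfy
$$\mathbb Es_i=0,\quad \mathbb Es_i^2\ge\lambda,\quad \mathbb E(c_i+s_i)^2\le1-\lambda\quad(i\ne0),\qquad \Pr[|s_0|\le x]=O(x^{1/3}).\tag{A1}$$

For Gaussian angles the first three follow from symmetry, from $c_i+s_i=\cos(\alpha_i+\beta_i)$, and from $\mathbb E\sin^2\theta=\frac12(1-e^{-2\operatorname{Var}\theta})$. For the last, $s_0$ has three factors, each at most $x^{1/3}$ in modulus with probability $O(x^{1/3})$.

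For Haar-random gates, $\mathbb Es_i=0$, $\mathbb Es_i^2=2/9$ and $\mathbb E(c_i+s_i)^2=1/3$. Again $s_0$ has three such factors: two transverse lengths and the cosine of a uniform angle. Depolarising noise multiplies each $a_i$ and $b_i$ by a positive constant. So (A1) holds in every setting of Theorem 2.

**Sizes.** We have $k\le\ln(1/\varepsilon)\le n^{1/3}$, $m\ge n^{2/3}/3$ and $\ln N\le\varepsilon^{-1}\ln(1/\varepsilon)$. For large $n$ it follows that
$$2^k=N^{o(1)},\quad \varepsilon^{-1}=N^{o(1)},\quad (1-\tfrac\lambda2)^{km}\le N^{-1/2},\quad (\tfrac\lambda2)^{k/2}\ge\varepsilon^{1/4},\quad \eta\ge2\varepsilon^{11/20}.\tag{A2}$$

**Covariances.** Given $H$, the field $p$ is centred Gaussian with covariance $K_H$. Its average over $H$ is $K$:
$$K_H(x,x')=\frac{2^r}{N}\sum_{S\in\mathcal S}x^Sx'^S,\qquad K(x,x')=\prod_{\text{blocks }B}\frac1m\sum_{i\in B}x_ix_i'.$$
The events $HS=0$ are pairwise independent and have probability $2^{-r}$. The signs $t^S$ are orthonormal. For fixed $x,x'\in[-1,1]^{\mathcal I}$ we therefore have
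$$\mathbb E_H\big(K_H(x,x')-K(x,x')\big)^2\le2^r/N\le N^{-1/2},\tag{A3}$$
$$\mathbb E_{H,t}\,K_H(x,t\circ x')^2\le N^{-1/2}.\tag{A4}$$
Since the $s_i$ are independent and centred,
$$\mathbb E_\gamma\,K(x,s)^2\le1/N.\tag{A5}$$
Let $v=2^r|\mathcal S|/N$ be the variance of $p$ at a vertex of the cube. By (A3), $\mathbb E(v-1)^2\le N^{-1/2}$.

### A.2 Proof of Theorem 1

Just before $D_{\rm read}$, qubit $0$, the data and the coins are in a product state. Let $P$ and $P'$ be the $Z$-basis laws of the data and the coins. The layer multiplies the transverse part of $a_0$ by
$$g=\sum_{z,u}P(z)P'(u)V(z,u),$$
so $f=c_0+s_0g$. We approximate $g$ in three steps. Note that $P$ does not depend on the $p_S$ or on the rounding that defines $V$.

*Step 1: removing the rounding.* Replacing $V(z,u)$ by its mean $\operatorname{clip}(\eta p(z))$ gives mean squared error at most
$$\mathbb E\sum_uP'(u)^2=\prod_{\text{coins }i}\frac{1+\mathbb E(c_i+s_i)^2}{2}\le N^{-1/2}.$$

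*Step 2: removing the clipping.* Given $H$, the variable $Y=\eta p(z)$ is Gaussian with variance $\eta^2v$. If $v\le2$, then $\Pr[|Y|>a]\le N^{-a^2}$, so $\mathbb E(|Y|-1)_+^2\le1/N$. If $v>2$, then $\mathbb EY^2\le v\le2(v-1)^2$. By Jensen's inequality over $z\sim P$, dropping the clipping gives mean squared error at most $3N^{-1/2}$.

*Step 3: computing the moments of $P$.* Let $\rho$ be the data state before $D=D_{\rm hide}$, and let $\pi(w)=\rho(w,w)$. For $T\subseteq S$ put
$$M_T=\prod_{i\in T}(b_i^xX_i+b_i^yY_i)\prod_{i\in S\setminus T}b_i^zZ_i .$$
Then $M_T|w\rangle=\omega(w)|w\oplus T\rangle$ with $|\omega(w)|\le1$, and
$$\sum_zP(z)z^S=\sum_{T\subseteq S}E_T,\qquad E_T=\operatorname{Tr}(D\rho DM_T)=t^T\sum_w\omega(w)\varphi(Hw)\varphi(Hw\oplus HT)\rho(w,w\oplus T).\tag{A6}$$
Condition on $HS=0$. Then $E_\emptyset=c^S$ and $E_S=t^Ss^S$.

For any other $T$, the vector $h=HT$ is uniform. With probability $2^{-r}$ it is zero, and then we use $|E_T|\le1$. Otherwise, group the sum by $y=Hw$. This gives $E_T=\sum_y\varphi(y)\varphi(y\oplus h)A_y$, where
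$$|A_y|\le\sqrt{\pi_H(y)\pi_H(y\oplus h)}$$
and $\pi_H$ is the law of $Hw$ for $w\sim\pi$. The bound follows from positivity of $\rho$ and Cauchy–Schwarz.

The products $\varphi(y)\varphi(y\oplus h)$ are orthonormal over unordered pairs. Hence
$$\mathbb E_\varphi|E_T|^2\le2\Pr_{w,w'\sim\pi}[H(w\oplus w'\oplus T)=0].$$
Unless $w\oplus w'\in\{T,T\oplus S\}$, this event has probability $2^{-r}$ over $H$. Each of the two exceptions has probability at most $\sum_w\pi(w)^2=\prod_i\frac12(1+(a_i^z)^2)$. Since $(a_i^z)^2\le1-s_i^2$, this product has mean at most $N^{-1/2}$. Altogether,
$$\mathbb E\big[|E_T|^2\,\big|\,HS=0\big]\le3\cdot2^{-r}+4N^{-1/2}\le10N^{-1/2}.$$

There are fewer than $2^k$ such sets $T$. Averaging over the independent $p_S$ gives
$$\mathbb E\Big(\sum_zP(z)p(z)-p(c)-p(t\circ s)\Big)^2\le10\cdot4^kN^{-1/2}.$$
The three steps have total root mean squared error $O(2^kN^{-1/4})$, which is at most $N^{-1/5}$ by (A2). ∎

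## Appendix B. Lower Bounds

Call $\gamma^*$ *fresh* if
$$|K(s^*,s^{(j)})|\le N^{-1/4}\ \text{ for every training point }\gamma^{(j)},\qquad |s_0^*|\,\eta\sqrt{K(s^*,s^*)}\ge\varepsilon^{19/20}.$$

**Theorem B.1.** *If a $Q$-bounded model outputs $(\gamma^*,y)$, then*
$$\Pr\big[\gamma^*\text{ is fresh and }|y-\tilde f(\gamma^*)|\le3\varepsilon\big]\le4\varepsilon^{1/20}+O(1/Q).$$

The proof uses a comparison of Gaussian fields under adaptive observation.

**Lemma B.2.** *Suppose $M$ values of a centred Gaussian field are read at adaptively chosen points, each with independent $\mathcal N(0,\zeta^2)$ noise. Let $\mathcal P,\mathcal P'$ be the laws of the readings under two covariance kernels. Let $\Delta$ be the $M\times M$ matrix of differences between the kernels at the points read. Then*
$$d_{\rm TV}(\mathcal P,\mathcal P')\le2M\zeta^{-2}\big(\mathbb E_{\mathcal P}\|\Delta\|_F^2\big)^{1/2}.$$

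*Proof.* We may assume that the rule choosing the points is deterministic. A vector $y$ of readings then determines the points, and hence two matrices $\Sigma,\Sigma'\succeq\zeta^2I$ of covariances including the noise. Multiplying conditional densities shows that the two densities at $y$ are those of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$.

Every eigenvalue $\theta$ of $\Sigma'^{-1}\Sigma$ is positive, and both $|\theta-1|$ and $|\theta^{-1}-1|$ are at most $\|\Delta\|_F/\zeta^2$. The same bound holds for $|\ln\theta|$. The log-likelihood ratio $\ell$ therefore satisfies
$$|\ell|\le\frac{\|\Delta\|_F}{2\zeta^2}\big(y^{\mathsf T}\Sigma^{-1}y+M\big).$$
Under $\mathcal P$, the quantity $y^{\mathsf T}\Sigma^{-1}y$ is the sum of the squared standardised innovations. These are independent standard Gaussians even for adaptive points, so the bracket has second moment $4M^2+2M\le6M^2$. Now apply Cauchy–Schwarz to $d_{\rm TV}=\mathbb E_{\mathcal P}(1-e^{\ell})_+\le\mathbb E_{\mathcal P}|\ell|$. ∎

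*Proof of Theorem B.1.* Put $\zeta=Q^{-3}$. A *reading* at $x$ is $p(x)$ plus independent $\mathcal N(0,\zeta^2)$ noise. Let $\hat f(\gamma)$ be $\tilde f(\gamma)$ with its two values of $p$ replaced by readings. We change the experiment three times.

*Experiment 1.* Generate $V(z,u)$ at its first query, as a sign with mean $\operatorname{clip}(\eta\cdot\text{a new reading at }z)$. Generate the training shots with mean $\operatorname{clip}\hat f(\gamma^{(j)})$. Declare success if $\gamma^*$ is fresh and $|y-\hat f(\gamma^*)|\le4\varepsilon$.

Couple this with the real experiment by using the same uniform threshold for each sign. In Experiment 1, the threshold and noise of an unqueried entry are independent of the past. So each query disagrees with its real answer with probability at most $\zeta$.

The training points are independent of the layers, so Theorem 1 applies to them. Some shot disagrees with probability at most $Q^2(N^{-1/5}+2\zeta)$. Finally, $|\hat f(\gamma^*)-\tilde f(\gamma^*)|>\varepsilon$ has probability at most $2\zeta/\varepsilon$. The probability in the theorem thus exceeds the success probability of Experiment 1 by at most $O(1/Q)$.

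*Experiment 2.* Answer queries to $D_{\rm hide}$ with an independent uniformly random sign function of the data bits.

In Experiment 1, $\varphi$ is used only for these answers. They are independent uniform signs until two distinct queried data strings satisfy $Hw=Hw'$, which we call a *collision*. Success in Experiment 1 is therefore at most as likely as "success or collision" in Experiment 2.

*Experiment 3.* Call the readings at $t\circ s^{(j)}$ and $t\circ s^*$ *hidden*, and all others *public*. Take the public readings from a Gaussian field with covariance $K$. Take the hidden reading belonging to $s$ to be an independent centred Gaussian with variance $K(s,s)+\zeta^2$. Draw $H$ and $t$ as before, but use them only to define collisions.

The readings for $\gamma^*$ are needed only when it is fresh. Padding with dummy readings, we may assume that there are exactly $M=4Q$ readings. In Experiment 3 the whole run is independent of $(H,t)$. We can therefore fix the run and average each entry of $\Delta$ over $(H,t)$:

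- For two public readings, or a hidden reading with itself, the second moment is at most $N^{-1/2}$ by (A3).
- For one public and one hidden reading, it is at most $N^{-1/2}$ by (A4).
- For two different hidden readings, the entry is $K_H(s,s')$. Its second moment is at most $N^{-1/2}+K(s,s')^2$ by (A3). The last term has mean at most $1/N$ for two training points, by (A5). It is at most $N^{-1/2}$ when one point is the fresh $\gamma^*$.

Hence $\mathbb E\|\Delta\|_F^2\le2M^2N^{-1/2}$. Apply Lemma B.2 conditionally on all randomness other than the fields and their noise, and average using Jensen's inequality. Experiments 2 and 3, including the value of $H$, have total variation distance
$$O(M^2\zeta^{-2}N^{-1/4})=O(Q^{-2}).$$

In Experiment 3 the queries are independent of $H$, so a collision has probability at most $Q^22^{-r}=O(1/Q)$. If $\gamma^*$ is fresh, then $\hat f(\gamma^*)$ contains an independent Gaussian term with standard deviation at least $\varepsilon^{19/20}$. It lies within $4\varepsilon$ of $y$ with probability at most $8\varepsilon^{1/20}/\sqrt{2\pi}\le4\varepsilon^{1/20}$. ∎

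Next we show that a whole neighbourhood of a typical point is fresh.

**Lemma B.3.** *Let $\gamma\sim\Gamma$ be independent of the construction and the training data. With probability $1-O(\varepsilon^{1/20})$, every $\gamma^*$ with $\|\gamma^*-\gamma\|_1\le\varepsilon/n$ is fresh and satisfies $|\tilde f(\gamma^*)-f(\gamma)|\le2\varepsilon$.*

*Proof.* For such $\gamma^*$, both $\sum_i|c_i^*-c_i|$ and $\sum_i|s_i^*-s_i|$ are at most $\varepsilon/n$, with qubit $0$ included.

*Overlap with the training points.* Fix $s^{(j)}$ and let $X_B=\frac1m\sum_{i\in B}s_is_i^{(j)}$. These variables are independent, with $\mathbb EX_B^2\le1/m$. For every $\gamma^*$ in the neighbourhood,
$$|K(s^*,s^{(j)})|\le\prod_B(|X_B|+m^{-1/2}).$$
The right side has second moment at most $4^k/N$. The first freshness condition thus fails with probability at most $Q\,4^kN^{-1/2}\le\varepsilon$.

*Size of the signal.* By the Chernoff bound, every block average of $s_i^2$ is at least $3\lambda/4$, except with probability $ke^{-\lambda m/32}\le\varepsilon$. Then $K(s^*,s^*)\ge(\lambda/2)^k$. By (A1), $|s_0|\ge\varepsilon^{3/20}$ except with probability $O(\varepsilon^{1/20})$, and then $|s_0^*|\ge\varepsilon^{3/20}/2$. The second freshness condition now follows from (A2).

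*Continuity.* We have $v\le2$ except with probability $N^{-1/2}$. The polynomial $p$ and its first derivatives are multilinear, so their largest moduli on the cube occur at vertices. These are at most $2^n$ Gaussian values, each with variance at most $2$. Except with probability $2(2/e)^n$, all have modulus at most $2\sqrt n$. In that case
$$|\tilde f(\gamma^*)-\tilde f(\gamma)|\le(1+8\sqrt n)\,\varepsilon/n\le\varepsilon .$$
By Theorem 1, $|\tilde f(\gamma)-f(\gamma)|\le\varepsilon$ except with probability $N^{-2/5}\varepsilon^{-2}\le\varepsilon$. ∎

*Proof of Theorems 2 and 3(a).* In Theorem 3(a), the conditional law of $\gamma$ given the layers and the data is $\Gamma$. Realise the coupling with randomness independent of the construction, so that Lemma B.3 applies. Outside its exceptional event, the event in Theorem 3(a) implies the event in Theorem B.1. Since $1/Q\le\varepsilon$, the total probability is $O(\varepsilon^{1/20})$. Taking an optimal coupling gives the Wasserstein bound.

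For Theorem 2, regard the test point as part of the model's randomness and take $\gamma^*=\gamma$. No perturbation is involved, so the only assumption used about the gates is (A1). ∎

*Proof of Theorem 3(b).* Define a *null* ensemble with the same $D_{\rm read}$, in which $D_{\rm hide}$ is a uniformly random sign function of the data bits. Step 3 of Appendix A, with the identity in place of $H$ inside $\varphi$, gives $\mathbb E|E_T|^2\le2N^{-1/2}$ for every $T\ne\emptyset$. So Theorem 1 holds for the null ensemble with the term $p(t\circ s)$ deleted.

That term has mean zero over $t$, and its second moment is $\mathbb EK(s,s)\ge\lambda^k$. By (A1) and (A2),
$$\mathbb E_{\rm hard}f^2-\mathbb E_{\rm null}f^2\ge\eta^2\lambda^k\,\mathbb Es_0^2-O(N^{-1/5})=\Omega(\varepsilon^{8/5}).$$

We may clip the sampler's output $y$ to $[-1,1]$, which cannot increase its Wasserstein distance $W_1$ from the target. Under either ensemble, its run is within total variation distance $O(1/Q)$ of Experiment 2 without data. The two values of $\mathbb Ey^2$ therefore differ by $O(1/Q)$.

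The function $y^2$ is $2$-Lipschitz on $[-1,1]$. It follows that $\mathbb E_{\rm hard}W_1+\mathbb E_{\rm null}W_1=\Omega(\varepsilon^{8/5})$, which exceeds $2\varepsilon^2$ for large $n$. Some choice of layers thus has $W_1\ge\varepsilon^2$. ∎

## Appendix C. Classical Algorithms

### C.1 Proof of Theorem 4

We use the following estimator from [12]. Let $\phi,\psi$ be product unit vectors, and let $G|z\rangle=\omega(z)|z\oplus e\rangle$ with $|\omega|\le1$. If $z$ is drawn from $|\psi(z)|^2$, then
$$\omega(z)\,\overline{\phi(z\oplus e)}\big/\,\overline{\psi(z)}$$
has mean $\langle\phi|G|\psi\rangle$ and second moment at most $1$.

The observable pulled back through $R_{L+2}R_{L+1}D_L$ is a sum of three such operators $G$, whose entries cost at most two queries. This settles $L=1$.

For $L=2$, let $\rho$ be the product state after $R_1$, with angles $\alpha$. Let $O$ be the observable pulled back to that point. Write $\rho=\sum_x\rho_x$, where $\rho_x$ keeps the entries $(w,w\oplus x)$. Negating $\alpha_i$ changes the sign of $\rho_x$ exactly when $i\in x$. The variables $\operatorname{Tr}(\rho_xO)$ are therefore orthogonal.

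Let $\pi_{\alpha_i}$ be the $Z$-basis law of qubit $i$, and let $\bar\pi$ be its average, so that $4\bar\pi(0)\bar\pi(1)=1-e^{-\tau^2}$. We have
$$|\rho(w,w\oplus x)|=\prod_{i\in x}\tfrac12|\sin\alpha_i|\prod_{i\notin x}\pi_{\alpha_i}(w_i).$$
Apply Cauchy–Schwarz with weights $\bar\pi$ on $x$ and $\pi_{\alpha_i}$ elsewhere, and average over $\alpha$. This gives
$$\mathbb E_\alpha|\operatorname{Tr}(\rho_xO)|^2\le\mu^{|x|}\sum_w\bar\pi^{\otimes n}(w)\,|O(w\oplus x,w)|^2,\qquad \mu=\frac{\mathbb E\sin^2\alpha_i}{4\bar\pi(0)\bar\pi(1)}=\frac{1+e^{-\tau^2}}2<1 .$$
Each column of $O$ has norm $1$. Discarding all $x$ with $|x|>d$ thus gives mean squared error at most $\mu^d$, and $d=O(\log(1/\varepsilon))$ makes this at most $\varepsilon^2/2$.

For each remaining $x$, the weights $|\rho(w,w\oplus x)|$ have product form and sum to at most $1$. Sample $w$ in proportion to them. The entry $O(w\oplus x,w)$ consists of two phases from $D_1$ and three matrix elements of the kind above. We obtain an unbiased estimator of $\operatorname{Tr}(\rho_xO)$ with variance $O(1)$, using $O(1)$ queries.

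There are at most $(n+1)^d$ remaining sets. Using $O((n+1)^d\varepsilon^{-2})$ independent samples for each proves the theorem. ∎

### C.2 Proof of Theorem 5

Let $O_l$ be the observable pulled back to just after $D_l$, and $O_0$ the observable pulled back to the start. The law of $O_l$ is invariant under Pauli conjugation. For Hermitian $A$ it follows that
$$\|A\|_l^2:=\mathbb E\big[\operatorname{Tr}(AO_l)^2\big]=\sum_Pw_l(P)\operatorname{Tr}(AP)^2,$$
where $w_l(P)=\mathbb E[(2^{-n}\operatorname{Tr}PO_l)^2]$ is a probability law on Pauli strings.

*The hint.* Put $\delta=\varepsilon/(3L)$ and draw $P_1,\dots,P_J$ independently from $w_l$. For independent uniform signs $\xi_j$, the matrix Rademacher bound [14] gives $\mathbb E\|\sum_j\xi_jP_j\|\le\sqrt{2J\ln2^{n+1}}$. Symmetrisation and the contraction principle [16], applied to the $4$-Lipschitz map $x\mapsto x^2$ on $[-2,2]$, then give
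$$\mathbb E\sup_{\rho,\sigma}\Big|\,\|\rho-\sigma\|_l^2-\frac1J\sum_j\operatorname{Tr}\big((\rho-\sigma)P_j\big)^2\Big|=O\big(\sqrt{n/J}\big),$$
where the supremum is over states. So some list of length $J=O(n\delta^{-4})$ makes the supremum at most $\delta^2$. The hint contains one such list for each $l$.

*The algorithm.* Start from $\sigma_0=|0^n\rangle\langle0^n|$. Given $\sigma_{l-1}$, compute $\sigma'=R_l\sigma_{l-1}R_l^\dagger$ explicitly, and let $\sigma''_l=D_l\sigma'D_l^\dagger$.

If $P_j$ flips the bits in $x$, then $\operatorname{Tr}(\sigma_l''P_j)$ is a sum of the known entries $\sigma'(w,w\oplus x)$, each multiplied by a phase costing two queries. The moduli of these entries sum to at most $1$. Sampling therefore estimates all $J$ values to within $\delta$, except with probability $\delta^2$, using $O(J\delta^{-2}\log(J/\delta))$ queries.

Let $\sigma_l$ be any state that matches all the estimates to within $\delta$, or an arbitrary state if there is none. After the last layer, output $\operatorname{Tr}(\sigma_LO_L)$.

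*The error.* When the estimates are accurate, $\sigma_l''$ is itself a valid choice, and the hint gives $\|\sigma_l-\sigma_l''\|_l^2\le5\delta^2$. Otherwise this quantity is at most $4$. Its mean is therefore at most $9\delta^2$.

Both states are independent of the gates that determine $O_l$. Since $\operatorname{Tr}(\sigma_l''O_l)=\operatorname{Tr}(\sigma_{l-1}O_{l-1})$, the error telescopes:
$$\operatorname{Tr}(\sigma_LO_L)-f=\sum_{l=1}^L\operatorname{Tr}\big((\sigma_l-\sigma_l'')O_l\big).$$
Its root mean square is at most $3L\delta=\varepsilon$. ∎
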